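# From Faster Convergence to the Limits of Multitasking: Query Complexity of Convex Tasks Sharing an Unknown Subspace

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multitasking is meant to solve related optimization tasks faster than they can be solved separately. We determine how much faster for a basic model of relatedness. There are $T$ convex 1-Lipschitz tasks in a space of arbitrary dimension. Each attains a known target value at a point of the unit ball, and these points lie in an unknown $k$-dimensional subspace. In isolation, a task needs $\Theta(\varepsilon^{-2})$ subgradient queries to reach accuracy $\varepsilon$. For $2\le k\le\varepsilon^{-2}$ and $T\ge\varepsilon^{-3}$, we prove that the optimal worst-case number of queries per task is $k+(\sqrt k/\varepsilon)\exp(-\Theta(\sqrt{(\ln T)/k}))$, up to factors polylogarithmic in $1/\varepsilon$. The upper bound is deterministic, and the lower bound holds for all randomized algorithms. Only queries are counted, not computation. For fixed $k$, polynomially many tasks therefore give a quadratic speedup and essentially no more. A polylogarithmic cost per task first becomes possible with $\exp(\Theta(k\ln^2(1/\varepsilon)))$ tasks. We also give a multi-task evolution strategy whose mean error is independent of the dimension once the number of tasks is a sufficiently large polynomial.**

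***Index Terms*—Multi-Task Optimization, Oracle Complexity, Faster Convergence, Lower Bounds, Evolution Strategies**

## I. Introduction

Optimization problems often come in families, such as one design problem under many loads or one controller for many plants. Evolutionary multitasking [2] solves the members of a family together, so that effort spent on one can benefit the others. The basic theoretical question is how large this benefit can be.

Bai, Lin, Gupta and Ong [1] approached the question through multi-task gradient descent (MTGD), which mixes the iterates of smooth strongly convex tasks by a transfer matrix $M$. They gave conditions under which the error bound of MTGD after an initial transfer phase is smaller than that of gradient descent. This compares upper bounds for two particular methods, and after the transfer phase the two methods coincide. Runtime analyses of transfer also exist for specific discrete problems [3], [4]. These results leave open whether multitasking has a better convergence rate than *every* single-task method, what the best multi-task rate is, and how it depends on the number of tasks.

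An answer requires a notion of relatedness. In the error recursion of [1], transfer introduces the bias $((M-I)\otimes I_d)\Theta^*$, where $\Theta^*$ stacks the optima. Nontrivial transfer can therefore be unbiased only if the optima are linearly dependent. We take linear dependence as the model and assume that the tasks have solutions in an unknown subspace of dimension $k$. The solutions may be far apart, and the objectives need not resemble each other in any other way.

The same assumption underlies multi-task representation learning [5]. Lifelong learners for halfspaces enlarge a subspace whenever a task cannot be solved inside it [6], [7]. Their analysis uses distributions under which a good solution is close to the true parameter. Shared subspaces are estimated in statistical models in [8], [9], and general representation classes are treated in [10] with empirical risk minimization as a subroutine. These works count samples. For general convex objectives, a good solution can be far from the subspace, and information is obtained only at the points queried. To our knowledge, the oracle complexity of this problem has not been determined before.

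Let $Q(T,k,\varepsilon)$ be the total number of subgradient queries needed to bring $T$ such convex 1-Lipschitz tasks within $\varepsilon$ of known targets. Section III-A gives the precise model. Our main result is that, for $2\le k\le\varepsilon^{-2}$ and $T\ge\varepsilon^{-3}$,

$$\frac{Q(T,k,\varepsilon)}{T}=k+\frac{\sqrt k}{\varepsilon}\exp\left(-\Theta\Big(\sqrt{\tfrac{\ln T}{k}}\Big)\right)$$

up to factors polylogarithmic in $1/\varepsilon$. It combines three contributions.

1) A simple algorithm solves all tasks with $O(k/\varepsilon^2+T\sqrt{k\ln(1/\varepsilon)}/\varepsilon)$ queries. With enough tasks, the optimal single-task rate $1/\sqrt n$ in the number $n$ of queries per task improves to nearly $\sqrt k/n$.
2) A second algorithm evolves a population of candidate subspaces and queries a weighted combination of their proposals. It gains the further factor $\exp(\Omega(\sqrt{(\ln T)/k}))$.
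3) No randomized algorithm does better, apart from polylogarithmic factors and the constant in the exponent. This limit applies in particular to every evolutionary multitasking algorithm.

Section II collects known facts. Section III presents the two algorithms and the main theorem, and removes the need for targets when the mean error is measured. Section IV treats gradient-free multitasking. Section V constructs the hard task families, and Section VI concludes.

## II. Preliminary

### A. Single-Task Complexity

Let $f:\mathbb R^d\to\mathbb R$ be convex and 1-Lipschitz, with a minimizer in the unit ball. The subgradient method finds an $\varepsilon$-optimal point with $\lceil\varepsilon^{-2}\rceil$ queries. For large $d$, this order is optimal even for randomized algorithms [11], [12]. If a $k$-dimensional subspace containing the minimizer is known, the center-of-gravity method needs only $O(k\ln(1/\varepsilon))$ queries [11].

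### B. Log-Concave Measures

Marginals and convolutions of log-concave functions are log-concave. In particular, so is $t\mapsto\Pr(Y\ge t)$ when $Y$ has a log-concave density [13], [14]. We use four further facts.

- **(F1)** Under a log-concave probability density, every closed halfspace containing the mean has probability at least $1/e$ (Grünbaum's inequality, see [13]).
- **(F2)** Suppose the density of $X$ is a log-concave function times $e^{-\|x\|^2/(2s^2)}$. Then $\Pr(\langle h,X-\mathbb EX\rangle\ge t)\le e^{-t^2/(2s^2)}$ for $\|h\|\le1$ and $t\ge0$. This follows by applying the Brascamp–Lieb variance bound [14] to every exponential tilt.
- **(F3)** If $\gamma=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and $P=-P$, then $\gamma(v+P)\ge e^{-v^\top\Sigma^{-1}v/2}\gamma(P)$. This follows from Jensen's inequality.
- **(F4)** The centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures [15].

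## III. Gradient-Based Multi-Task Iteration

### A. Notations

Throughout, $0<\varepsilon\le1/4$ and $J=\ln(128/\varepsilon)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The orthogonal projection onto a subspace $V$ is $\Pi_V$.

An *instance* consists of convex 1-Lipschitz functions $f_1,\dots,f_T:\mathbb R^d\to\mathbb R$ and known targets $v_1,\dots,v_T$. There are an unknown subspace $W$ and unknown points $\theta_i$ such that

$$\dim W\le k,\qquad \theta_i\in W,\qquad \|\theta_i\|\le1,\qquad f_i(\theta_i)\le v_i. \tag{1}$$

A query $(i,x)$ returns $f_i(x)$ and one subgradient $g\in\partial f_i(x)$, whose choice is part of the instance. The point $x$ *solves* task $i$ if $f_i(x)\le v_i+\varepsilon$. If it does not, convexity gives

$$\langle g,\theta_i-x\rangle<-\varepsilon,\qquad \|g\|\le1. \tag{2}$$

Let $Q(T,k,\varepsilon)$ be the least total query budget with which, for every $d$, some randomized algorithm solves all tasks of every instance with probability at least $0.9$. The algorithm knows $T,k,\varepsilon$ and may interleave the tasks freely. Since the subspace assumption says nothing about any one task, solving the tasks in isolation costs $\Theta(T\varepsilon^{-2})$.

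Both algorithms of this section are deterministic and take the tasks one by one, in any order. They keep a shared state and make *attempts* on the current task. An attempt *succeeds* as soon as a query solves the task. Otherwise it *fails*, the shared state is updated, and a new attempt is made on the same task.

### B. Multi-Task Iteration with a Shared Subspace

Algorithm 1 enlarges a subspace $V$ after each failure, as in [6]. The direction it adds is a certificate of the failure. The search is a center-of-gravity method for a Gaussian that is wide along $V$ and narrow across it, so $V$ only has to pass near a solution. We allow the solutions to lie within a known distance $\delta$ of $W$.

**Algorithm 1** Shared-Subspace Iteration

Set $\rho^2=\max\{\varepsilon\sqrt{kJ},\delta^2\}$, $n=\lceil24\rho^2/\varepsilon^2\rceil$ and $V=\{0\}$. An attempt runs as follows.

1. Let $\gamma=\mathcal N(0,\Sigma)$ with $\Sigma=\Pi_V+(\varepsilon^2/4)\Pi_{V^\perp}$, and let $E_0=\mathbb R^d$.
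2. For $t=1,\dots,n$, query the mean $x_t$ of $\gamma$ conditioned on $E_{t-1}$. Stop if it solves the task. Otherwise receive $g_t$ and set $E_t=E_{t-1}\cap\{x:\langle g_t,x-x_t\rangle\le0\}$.
3. On failure, let $D=\{\theta:\|\theta\|\le1,\ \langle g_t,\theta-x_t\rangle\le-\varepsilon\text{ for all }t\}$. Enlarge $V$ by the minimum-norm point $z$ of $\Pi_{V^\perp}D$.

**Theorem 1.** *Suppose (1) holds with $\theta_i\in W$ relaxed to $\operatorname{dist}(\theta_i,W)\le\delta$. Algorithm 1 solves all tasks using at most*

$$25\left(\frac{k}{\varepsilon^2}+T\max\Big\{\frac{\sqrt{kJ}}{\varepsilon},\frac{\delta^2}{\varepsilon^2}\Big\}\right)$$

*queries.*

*Proof.* We show by induction that the number of failures equals $\dim V$ and is at most $k/\rho^2$. Consider a failed attempt on task $i$. By (2), $\theta_i\in D$.

We claim that every $\theta\in D$ has $\operatorname{dist}(\theta,V)>2\rho$. Suppose some $\theta\in D$ does not. Let $P=\{x:|\langle g_t,x\rangle|\le\varepsilon\text{ for all }t\}$, so that $\theta+P\subseteq E_n$. The density of $\gamma$ is at least $\det(4\Sigma/\varepsilon^2)^{-1/2}$ times that of $\mathcal N(0,\varepsilon^2I/4)$. By (F4), the latter measure gives $P$ probability at least $0.95^n$. Facts (F1) and (F3) now give

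$$(1-1/e)^n\ge\gamma(E_n)\ge0.95^n\exp\Big(-\tfrac12\theta^\top\Sigma^{-1}\theta-\tfrac12\ln\det(4\Sigma/\varepsilon^2)\Big).$$

Since $\ln\big(0.95/(1-1/e)\big)>0.4$,

$$0.8\,n\le1+\frac{16\rho^2}{\varepsilon^2}+\frac{2kJ}{\rho^2}\le\frac{19\rho^2}{\varepsilon^2}.$$

This contradicts the choice of $n$ and proves the claim.

Hence $\|z\|>2\rho$. The unit vector $u=z/\|z\|$ is orthogonal to $V$, and minimality of $z$ gives $\langle u,\theta_i\rangle\ge\|z\|>2\rho$. Also $\langle u,\theta_i\rangle\le\|\Pi_Wu\|+\delta$, so $\|\Pi_Wu\|>\rho$. The vectors $u$ from different failures are orthonormal, so $\sum_u\|\Pi_Wu\|^2\le k$. This completes the induction.

There are at most $T+k/\rho^2$ attempts, each with at most $25\rho^2/\varepsilon^2$ queries. □

### C. Faster Convergence with a Population of Subspaces

The second algorithm keeps many candidate subspaces. Each proposes a point, and the query is a convex combination of the proposals. The resulting cut may affect only a small part of the population. We *increase* the weight of the members whose proposals were cut off, so that later queries concentrate on them until they either solve the task or are refuted.

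This works only if the weight of each member stays bounded. A member must therefore suffer few large violations and, at the same time, a small sum of small violations. We first construct a center of a convex set with both properties. Centers of enlarged sets are used for related purposes in contextual search [16], [17]. Here we smooth the set by a Gaussian and raise the result to a small power.

Fix $S\ge1$ and put

$$\omega=2+\ln S,\qquad R=\frac1{S\sqrt k},\qquad r=\frac R{\sqrt J},\qquad \Lambda=\frac{1}{RJ^2}.$$

Let $\xi\sim\mathcal N(0,I_k)$. For a closed convex set $D\subseteq\mathbb R^k$ with nonempty interior, define

$$Z_D(x)=\Pr(x+r\xi\in D),\qquad \Psi(D)=\mathbb E\,Z_D(\xi/\sqrt k)^{1/J}.$$

Let $p_D$ be the probability density proportional to $Z_D(x)^{1/J}e^{-k\|x\|^2/2}$. The *center* of $D$ is

$$z(D)=(1+S^{-2})\int x\,p_D(x)\,dx.$$

The function $Z_D$ is smooth, positive and log-concave, and $\Psi(\mathbb R^k)=1$.

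**Lemma 1.** *(a) If $D$ contains a ball of radius $\varepsilon/4$ centered in the unit ball, then $\Psi(D)\ge e^{-k\omega}$ and $\|z(D)\|\le2\omega$.*

*(b) Let $\|h\|\le1$, and suppose $D'=D\cap\{a:\langle h,a\rangle\le b\}$ has nonempty interior. Put $\ell=\langle h,z(D)\rangle-b$ and $\Delta=\ln(\Psi(D)/\Psi(D'))$. Then*

$$\ln\big(1+\Lambda(\ell-\varepsilon/8)_+\big)\le30\,\omega\Delta. \tag{3}$$

*Proof.* (a) Let $a$ be the center of the ball. Since $r\le1/\sqrt k$, rescaling gives

$$\Pr(r\|\xi\|\le\varepsilon/4)\ge(\varepsilon/8)^k\Pr(\|\xi\|\le2\sqrt k)\ge\tfrac34(\varepsilon/8)^k\ge e^{-kJ}.$$

By (F3), $Z_D(x)^{1/J}\ge e^{-k}e^{-\|x-a\|^2/(2R^2)}$. A Gaussian integral then yields

$$\Psi(D)\ge e^{-k}(1+S^2)^{-k/2}e^{-k/2}\ge e^{-k\omega}.$$

Let $X\sim p_D$, let $u$ be a unit vector, and let $\lambda>0$. Jensen's inequality and $Z_D\le1$ give $e^{\lambda\mathbb E\langle u,X\rangle}\le e^{\lambda^2/(2k)}/\Psi(D)$. Taking $\lambda=k\sqrt{2\omega}$ shows that $\|\mathbb EX\|\le\sqrt{2\omega}\le\omega$.

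(b) We may assume $\ell>0$, which forces $h\ne0$. Write $p=p_D$ and let $X\sim p$.

*Step 1: a decomposition.* The law $\mathcal N(x,r^2I)$ conditioned on $D$ has mean

$$x+r^2\nabla\ln Z_D(x)=(1+S^{-2})x+R^2\nabla\ln p(x).$$

Let $\mu(x)$ be the mean of $\langle h,a\rangle-b$ when $a$ has this law, and write $\mu=\mu(X)$. Then $\mu=Y+Y'$, where

$$Y=(1+S^{-2})\langle h,X\rangle-b,\qquad Y'=R^2\langle h,\nabla\ln p(X)\rangle.$$

The variable $Y$ has a log-concave density and mean $\ell$.

The Hessian of $\ln Z_D$ equals $r^{-4}$ times the conditional covariance, minus $r^{-2}I$. Hence $\nabla^2\ln p\succeq-(R^{-2}+k)I\succeq-2R^{-2}I$. For every real $\lambda$, it follows that

$$p(x+\lambda R^2h)\ge p(x)\exp\big(\lambda R^2\langle h,\nabla\ln p(x)\rangle-\lambda^2R^2\big).$$

Integrating over $x$ gives $\mathbb Ee^{\lambda Y'}\le e^{\lambda^2R^2}$. Therefore

$$\mathbb EY'=0,\qquad \Pr(\pm Y'\ge t)\le e^{-t^2/(4R^2)}\quad(t\ge0). \tag{4}$$

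In particular, $\mathbb E\mu=\ell$.

*Step 2: the drop in potential.* Let $\varphi=Z_{D'}(X)/Z_D(X)\le1$, so that $e^{-\Delta}=\mathbb E\varphi^{1/J}$. On the event $\mu>0$, applying (F1) and (F2) to the conditioned Gaussian gives

$$\varphi^{1/J}\le(1-1/e)^{1/J}\le1-\frac1{eJ},\qquad \varphi^{1/J}\le e^{-\mu^2/(2R^2)}. \tag{5}$$

Since $\Delta\ge\mathbb E(1-\varphi^{1/J})$, we obtain

$$\Pr(\mu>0)\le eJ\Delta,\qquad \Pr(\mu\ge R)\le3\Delta. \tag{6}$$

*Step 3: the case $\Delta\le1/25$.* By (4) and (6),

$$\Pr(Y\ge6R)\le\Pr(\mu\ge R)+\Pr(Y'\le-5R)\le\tfrac3{25}+e^{-25/4}<e^{-2}.$$

By (F1), $\Pr(Y\ge0)\ge1/e$. Log-concavity of the tail function gives $\Pr(Y\ge6Rt)\le e^{-t}$ for all $t\ge1$. Together with (4), this gives $\Pr(\mu\ge8Rt)\le2e^{-t}$ for $t\ge1$. Thus

$$\ell=\mathbb E\mu\le8RJ\Pr(\mu>0)+16Re^{-J}\le22RJ^2\Delta+\varepsilon/8.$$

The left side of (3) is then at most $22\Delta$.

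*Step 4: the case $\Delta>1/25$.* By (F2), $\Pr(Y\le\ell-t)\le e^{-kt^2/8}$ for $t\ge0$. Using (4), (5) and $R^2\le1/k$,

$$e^{-\Delta}\le\Pr(Y\le2\ell/3)+\Pr(Y'\le-\ell/3)+e^{-\ell^2/(18R^2)}\le3e^{-k\ell^2/72}.$$

Hence $\ell\le9\sqrt{(1+\Delta)/k}$. Since $\Lambda\le S\sqrt k$,

$$\ln(1+\Lambda\ell)\le\ln(10S)+\Delta/2\le\big(25\ln(10S)+\tfrac12\big)\Delta\le30\,\omega\Delta.\qquad\square$$

We can now state the algorithm. Put $G=e^{31k\omega^2}$. Let $\mathcal A$ be an $(\varepsilon/4)$-net of the unit ball of $\mathbb R^k$, contained in that ball, with $|\mathcal A|\le(1+8/\varepsilon)^k$. Let $\mathcal U$ be the set of $d\times k$ matrices of operator norm at most one. Replacing a refuted member by several lighter offspring is a device from mistake-bound learning [18].

**Algorithm 2** Population Iteration

The shared state is a finite list of members $U\in\mathcal U$ with masses $\pi_U>0$. Initially it contains only $U=0$, with mass one. An attempt runs as follows.

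1. Declare every member alive. Set $D_U=\mathbb R^k$ and $w_U=\pi_U/\sum_{U'}\pi_{U'}$.
2. For $t=1,2,\dots$, query
$$x_t=\frac{\sum_{U\text{ alive}}w_U\,Uz(D_U)}{\sum_{U\text{ alive}}w_U}.$$
Stop if it solves the task. Otherwise receive $g_t$, and for each living $U$:
   - compute $\ell_U=\langle g_t,Uz(D_U)-x_t\rangle+\varepsilon/4$ and multiply $w_U$ by $1+\Lambda(\ell_U-\varepsilon/8)_+$;
   - intersect $D_U$ with $\{a:\langle g_t,Ua-x_t\rangle\le-\varepsilon/4\}$;
   - declare $U$ dead if no $a$ with $\|a\|\le1$ satisfies $\langle g_s,Ua-x_s\rangle\le-\varepsilon/2$ for all $s\le t$.

   The attempt fails as soon as the dead members hold more than a fraction $1/(2G)$ of the total mass $\sum_U\pi_U$.
3. On failure, replace each dead $U$ by one offspring for every $a\in\mathcal A$. Choose $s$ with $\langle g_s,Ua-x_s\rangle>-\varepsilon/2$. The offspring is the Frobenius projection of $U-(\varepsilon/4)g_sa^\top$ onto $\mathcal U$, and its mass is $\pi_U/(2|\mathcal A|)$.

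**Theorem 2.** *Under (1), for every $S\ge1$, each attempt of Algorithm 2 uses at most $n$ queries and at most $F$ attempts fail, where*

$$n=32\,\omega^2\Big(k+\frac{8J^2\sqrt k}{S\varepsilon}\Big),\qquad F=\frac{64k^2J}{\varepsilon^2}\,e^{31k\omega^2}.$$

*In particular, $Q(T,k,\varepsilon)\le(T+F)n$.*

*Proof.* *Growth of one weight.* While $U$ is alive, $D_U$ satisfies the hypothesis of Lemma 1(a). Apply Lemma 1(b) with $h=U^\top g_t$ and $b=\langle g_t,x_t\rangle-\varepsilon/4$ at every step that $U$ survives. The values of $\Delta$ telescope to at most $k\omega$, so these steps multiply $w_U$ by at most $e^{30k\omega^2}$.

At a step where $U$ dies, Lemma 1(a) bounds the norms of all proposals, and hence of $x_t$, by $2\omega$. So $\ell_U\le5\omega$, and the last multiplier is at most $6\omega S\sqrt k\le e^{k\omega^2}$. Thus no weight exceeds $G$ times its value at the start of the attempt.

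*Length of an attempt.* By the definition of $x_t$, the weighted mean of $\ell_U$ over the living members is $\varepsilon/4$. The weighted mean of the multipliers is therefore at least $1+\beta$, where $\beta=\Lambda\varepsilon/8$.

Let $A_t$ be the total living weight after step $t$, and let $b_t$ be the updated weight of the members that die at step $t$. Then $A_0=1$ and $A_t\ge(1+\beta)A_{t-1}-b_t$. If the attempt has not ended after step $t$, then $\sum_{s\le t}b_s\le G/(2G)=1/2$. Hence

$$\tfrac12(1+\beta)^t\le A_t\le G.$$

Since $1/\ln(1+\beta)\le1+1/\beta$, the attempt makes at most $1+(1+1/\beta)\ln(2G)\le n$ queries.

*Number of failures.* Write $\theta_i=U^*a_i$ with $U^*\in\mathcal U$ and $\|a_i\|\le1$. Suppose $U$ is replaced after a failure on task $i$. Take $a\in\mathcal A$ with $\|a-a_i\|\le\varepsilon/4$, and let $s$ be the index chosen for it. By (2), $\langle g_s,U^*a-x_s\rangle<-3\varepsilon/4$. Therefore

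$$\langle g_sa^\top,U-U^*\rangle>\varepsilon/4,$$

and the corresponding offspring $U'$ satisfies

$$\|U'-U^*\|_F^2\le\|U-U^*\|_F^2-\varepsilon^2/16.$$

Follow this line of descent from the initial member. Since $\|U^*\|_F^2\le k$, it undergoes at most $16k/\varepsilon^2$ replacements. The total mass therefore never falls below $(2|\mathcal A|)^{-16k/\varepsilon^2}$.

Each failure multiplies the total mass by at most $1-1/(4G)$. As $\ln(2|\mathcal A|)\le kJ$, there are at most $64Gk^2J/\varepsilon^2=F$ failures. □

### D. The Optimal Multi-Task Rate

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for $0<\varepsilon\le1/4$, $2\le k\le\varepsilon^{-2}$ and $T\ge\varepsilon^{-3}$,*

$$\frac cJ\left(k+\frac{\sqrt k}{\varepsilon}e^{-C\sqrt{(\ln T)/k}}\right)\le\frac{Q(T,k,\varepsilon)}{T}\le CJ^4\left(k+\frac{\sqrt k}{\varepsilon}e^{-c\sqrt{(\ln T)/k}}\right). \tag{7}$$

*Proof.* The lower bound follows from Theorem 5 in Section V, because $\ln(T/\varepsilon)\le\frac43\ln T$.

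For the upper bound, let $s=\sqrt{(\ln T)/(310k)}$. If $s<2$, Theorem 1 with $\delta=0$ suffices.

If $s\ge2$, apply Theorem 2 with $S=\min\{e^{s-2},1/\varepsilon\}$. Then $\omega\le J$, so $n\le CJ^4(k+\sqrt k\,e^{-s}/\varepsilon)$. Also $\omega\le s$ gives $G\le T^{0.1}$, and $\ln T\ge1240k$ gives $k^2\le T^{0.01}$. Hence

$$F\le64\,T^{0.11}J\varepsilon^{-2}. \tag{8}$$

Since $T^{0.89}\ge\varepsilon^{-2.67}$, we have $F\le CT$, and $(T+F)n\le CTn$. □

**Remark 1.** Fix $k\ge2$ and let $\varepsilon\to0$. Theorems 1, 3 and 5 give the regimes in Table I.

TABLE I: Optimal number of queries per task for fixed $k\ge2$

| Number of tasks | Queries per task |
|---|---|
| $T\le1/\varepsilon$ | $\varepsilon^{-2+o(1)}/T$ |
| $T\ge1/\varepsilon$ and $\ln T=o(\ln^2(1/\varepsilon))$ | $\varepsilon^{-1+o(1)}$ |
| $\ln T\le ck\ln^2(1/\varepsilon)$ | at least $\varepsilon^{-1/2+o(1)}$ |
| $\ln T\ge Ck\ln^2(1/\varepsilon)$ | $O(k\ln^4(1/\varepsilon))$ |

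The speedup is essentially linear in $T$ up to $T=1/\varepsilon$. It then stays at $\varepsilon^{-1+o(1)}$ throughout the polynomial range.

Targets are used only to recognize success. They can be dropped if the mean error is measured.

**Corollary 1.** *Suppose no targets are given and the points $\theta_i$ in (1) are minimizers. If $2\le k\le\varepsilon^{-2}$ and $T\ge\varepsilon^{-6}$, a randomized algorithm returns points $\hat x_i$ with*

$$\mathbb E\,\frac1T\sum_{i=1}^T\big(f_i(\hat x_i)-\min f_i\big)\le3\varepsilon,$$

*and its number of queries per task satisfies the upper bound in (7).*

*Proof.* Take the algorithm used in the proof of Theorem 3. It has attempts of at most $n$ queries and at most $F$ failures, and its state changes only at failures. Bound (8) also holds for Algorithm 1, where $F=k/\rho^2\le\varepsilon^{-2}$.

Define $v_i\in[\min f_i,\min f_i+\varepsilon]$ as the best value found by $\lceil\varepsilon^{-2}\rceil$ subgradient steps. Put $m=\lceil F/\varepsilon\rceil$ and draw $j$ uniformly from $\{1,\dots,m\}$. Run the algorithm on $j-1$ independent uniformly chosen tasks, computing $v_i$ for these tasks only. Then freeze the state.

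On every task, run one attempt without the success test. Stop after $n$ queries, or earlier if the attempt ends or a subgradient is zero. Query the origin as well, and return the best point.

In any sequence of $m$ tasks, at most $F$ first attempts fail. Hence, for a uniformly chosen task, the frozen attempt fails to reach $v_i+\varepsilon$ with probability at most $F/m\le\varepsilon$. The error is at most $2\varepsilon$ if it reaches this level, and at most $f_i(0)-\min f_i\le1$ otherwise.

The total cost is $O(Tn+Fn\varepsilon^{-3})$. By (8) and $T\ge\varepsilon^{-6}$, this is $O(Tn)$. □

## IV. Gradient-Free Multitasking Evolutionary Algorithm

A function evaluation reveals no more than a first-order query, so the lower bound in (7) applies to all gradient-free algorithms. In this section we show that multitasking can still remove the dependence of such algorithms on the dimension. We do not claim that the resulting rate is optimal.

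For one task, the two-point method needs $O(d/\varepsilon^2)$ evaluations [19]. For $d\ge\varepsilon^{-2}$ and queries in the unit ball, this is optimal up to a logarithmic factor [20]. Algorithm 3 combines a two-point estimator with online learning of a shared preconditioner, a technique from meta-learning [21], [22].

**Algorithm 3** Evolution Strategy with a Shared Preconditioner

Given $n$ and $\sigma>0$, set $\eta=1/\sqrt{nk}$, $\eta'=\sqrt k/(n(n+d)\sqrt T)$ and $\Gamma_1=0$. For $i=1,\dots,T$:

1. Set $x_1=0$. For $t=1,\dots,n$, draw $\xi_t\sim\mathcal N(0,I_d)$ and set
$$\hat g_t=\frac{f_i(x_t+\sigma\xi_t)-f_i(x_t-\sigma\xi_t)}{2\sigma}\,\xi_t,\qquad x_{t+1}=x_t-\eta\Gamma_i\hat g_t.$$
2. Return $\hat x_i=\frac1n\sum_{t=1}^nx_t$, and put $y_i=\sum_{t=1}^n\hat g_t$.
3. Let $\Gamma_{i+1}$ be the Frobenius projection of $\Gamma_i+\eta'y_iy_i^\top$ onto $\{\Gamma\succeq0:\operatorname{tr}\Gamma\le k\}$.

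**Theorem 4.** *Suppose (1) holds and $T\ge(n+d)^2/k$. Algorithm 3 uses $2n$ evaluations per task and no targets, and*

$$\mathbb E\,\frac1T\sum_{i=1}^T\big(f_i(\hat x_i)-f_i(\theta_i)\big)\le C\sqrt{k/n}+\sigma\sqrt d.$$

*Proof.* The function $\tilde f_i(x)=\mathbb Ef_i(x+\sigma\xi)$, with $\xi\sim\mathcal N(0,I_d)$, is convex and 1-Lipschitz, and $f_i\le\tilde f_i\le f_i+\sigma\sqrt d$. Given the past, $\hat g_t$ has mean $\nabla\tilde f_i(x_t)$.

The difference quotient in $\hat g_t$ is an odd 1-Lipschitz function of $\xi_t$. By Gaussian concentration, its fourth and eighth moments are bounded by absolute constants. The Cauchy–Schwarz inequality gives, conditionally on the past, $\mathbb E\hat g_t\hat g_t^\top\preceq CI$ and $\mathbb E\|\hat g_t\|^4\le Cd^2$. Burkholder's inequality, applied to the martingale part of $y_i$, then gives $\mathbb E\|y_i\|^4\le Cn^2(n+d)^2$.

For task $i$,

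$$\sum_t\langle\hat g_t,x_t\rangle=\frac\eta2\sum_t\hat g_t^\top\Gamma_i\hat g_t-\frac\eta2y_i^\top\Gamma_iy_i,\qquad -\langle y_i,\theta_i\rangle\le\frac1{2\eta}+\frac\eta2y_i^\top\Pi_Wy_i.$$

Adding these relations and using convexity,

$$\mathbb Ef_i(\hat x_i)-f_i(\theta_i)\le\sigma\sqrt d+\frac1{2\eta n}+C\eta k+\frac{\eta}{2n}\,\mathbb E\langle\Pi_W-\Gamma_i,y_iy_i^\top\rangle.$$

The matrix $\Pi_W$ belongs to the set in step 3. Telescoping $\|\Gamma_i-\Pi_W\|_F^2$ gives

$$\sum_i\mathbb E\langle\Pi_W-\Gamma_i,y_iy_i^\top\rangle\le\frac{k}{2\eta'}+\frac{\eta'}2\sum_i\mathbb E\|y_i\|^4\le Cn(n+d)\sqrt{kT}\le CTnk.$$

Average over $i$ and substitute $\eta$. □

## V. Worst-Case Benchmark Problems

**Theorem 5.** *For $0<\varepsilon\le1/4$, $2\le k\le\varepsilon^{-2}$ and every $T\ge1$,*

$$Q(T,k,\varepsilon)\ge\frac cJ\left(\frac{\min\{T,k\}}{\varepsilon^2}+Tk+\frac{T\sqrt k}{\varepsilon}\,e^{-C\sqrt{\ln(T/\varepsilon)/k}}\right). \tag{9}$$

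*This holds even for piecewise linear tasks whose targets equal their minimum values.*

We prove the three terms separately. Every function below is a maximum of affine *pieces* listed in a fixed order. The oracle returns the value and gradient of the first maximal piece, and all targets are zero.

### A. Independent Signs

The following counting argument is in the spirit of the string-guessing bounds of [12].

**Lemma 2.** *Let $T$ tasks be drawn independently from a finite family. Suppose that each query has at most $A\ge2$ possible answers over the family, and that each fixed point solves a random task with probability at most $2^{-H}$, where $H\ge1$. Any algorithm that solves all tasks with probability at least $0.8$ needs $cHT/\ln A$ queries.*

*Proof.* Fix the internal randomness. With budget $Q$, the algorithm has at most $A^Q$ possible output tuples. Each solves all tasks with probability at most $2^{-HT}$. Thus $A^Q2^{-HT}\ge0.8$. □

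For uniformly random $s\in\{\pm1\}^m$ with $m\le1/(4\varepsilon^2)$, consider

$$f_s(x)=\max_{j\le m}|x_j-2\varepsilon s_j|.$$

Its minimizer lies in the unit ball. Any solution determines $s$, so Lemma 2 applies with $A=4m$ and $H=m$.

Taking $m=\lfloor1/(4\varepsilon^2)\rfloor$ for $\min\{T,k\}$ tasks, and the zero function for the others, gives the first term of (9). Taking $m=\min\{k,\lfloor1/(4\varepsilon^2)\rfloor\}$ for all tasks gives the second.

### B. Hidden-Path Functions

For the third term, the subspace is specified by hidden paths in large trees. Each task has a random sign at every inner node, and a single real coefficient records all the signs along one path. This keeps the subspace small. An algorithm that does not know the paths must spread its solution over many branches, and must then learn the signs on all of them.

Let $L\ge1$ be an integer, to be chosen later. Put

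$$K=k-1,\quad N=2^L,\quad \kappa=\sqrt{K(2L+1)},\quad \tau=5\cdot3^L\varepsilon\kappa,\quad M=\lfloor1/(16\tau)\rfloor,$$

and assume for now that $M\ge1$.

Take $K$ rooted trees. Each root has $M$ children, which form level 1. The nodes at levels $1,\dots,L$ are called *inner*, and each has $N$ children. Thus each tree has $MN^L$ leaves, at level $L+1$. The parent of $\nu$ is $\nu^-$, and its level is $|\nu|$.

There is a coordinate $p_\nu$ for each non-root node and a coordinate $y_\nu$ for each inner node. The decision variable is $x=(p,y)/\kappa$. For a set $X$ of nodes, write $p(X)=\sum_{\nu\in X}p_\nu$.

A task is specified by signs $s_\nu\in\{\pm1\}$ at the inner nodes. Set $a_\nu=0$ at the roots, and $a_\nu=a_{\nu^-}+3^{-|\nu|}s_\nu$ at the inner nodes.

All tasks share hidden leaves $\lambda=(\lambda_1,\dots,\lambda_K)$, one in each tree. Define $\theta(\lambda,s)=(p,y)/\kappa$ as follows. On the path to $\lambda_j$, set $p_\nu=1$ and, at inner nodes, $y_\nu=a_{\lambda_j^-}$. All other coordinates are zero.

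Then $\|\theta(\lambda,s)\|\le1$. For fixed $\lambda$, these points lie in the span of $k$ vectors: the indicator of all $p$-coordinates on the paths, and the $K$ indicators of the $y$-coordinates on the individual paths.

The pieces are the zero function and the following affine functions. Each has gradient of norm at most one with respect to $x$.

- *Flow pieces.* For each root, and for each inner node $\nu$, respectively:
$$\frac{1-p(\text{children of the root})}{\kappa\sqrt M},\qquad \frac{p_\nu-p(\text{children of }\nu)}{\kappa\sqrt{N+1}}.$$
- *Sign pieces.* For each inner node $\nu$:
$$\frac{\frac12\,3^{-|\nu|}p_\nu-s_\nu(y_\nu-a_{\nu^-}p_\nu)}{2\kappa}.$$
- *Spread pieces.* For each choice of sets $X_1,\dots,X_K$, where $X_j$ consists of at most $M$ leaves of tree $j$:
$$\frac{\sum_jp(X_j)-K/2}{\kappa\sqrt{KM}}.$$

The flow pieces vanish at $\theta(\lambda,s)$, as do the sign pieces off the paths. The sign pieces on the paths are nonpositive there, because $\sum_{l>|\nu|}3^{-l}\le\frac12 3^{-|\nu|}$. A spread piece is positive at $\theta(\lambda,s)$ exactly when $\lambda_j\in X_j$ for more than $K/2$ indices $j$. In that case we call it *forbidden*.

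Let $f_{\lambda,s}$ be the maximum of all pieces except the forbidden ones. It is convex and 1-Lipschitz, and it attains its minimum zero at $\theta(\lambda,s)$. Any $T$ such functions with a common $\lambda$ satisfy (1).

For the analysis, let $\bar f_s$ be the maximum of *all* pieces. This function does not depend on $\lambda$.

**Lemma 3.** *For every fixed $x$ and uniformly random $s$, we have $\Pr(\bar f_s(x)\le\varepsilon)\le2^{-H}$, where $H=\lfloor KM/(8N)\rfloor+1$.*

*Proof.* Call a non-root node *reached* if it and all its non-root ancestors have $p$-coordinate at least $\tau$. This notion depends only on $x$. Let $h_j$ be the number of reached inner nodes in tree $j$. Suppose $\bar f_s(x)\le\varepsilon$.

At a reached inner node, the sign piece gives

$$s_\nu(y_\nu-a_{\nu^-}p_\nu)\ge\tfrac12 3^{-L}\tau-2\varepsilon\kappa>0.$$

By induction on the level, $x$ determines $s_\nu$ at every reached inner node. It therefore suffices to prove $\sum_jh_j>KM/(8N)$.

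Suppose otherwise. Then at least $7K/8$ trees have $h_jN\le M$. In such a tree, let $X_j$ be the set of reached leaves, so that $|X_j|\le h_jN\le M$.

Add the flow inequalities of the root and of the reached inner nodes, after clearing denominators. The coordinates of the reached inner nodes cancel. The right sides sum to

$$\varepsilon\kappa\big(\sqrt M+h_j\sqrt{N+1}\big)\le\tau(M+h_jN).$$

The remaining coordinates belong to $X_j$ or to at most $M+h_jN$ nodes with $p_\nu<\tau$. Hence

$$p(X_j)\ge1-2\tau(M+h_jN)\ge1-4\tau M\ge3/4.$$

Take $X_j=\emptyset$ in the other trees. The resulting spread piece has value at least

$$\frac{(21/32-1/2)K}{\kappa\sqrt{KM}}\ge\frac5{32\kappa M}\ge\frac{5\tau}{2\kappa}>\varepsilon,$$

which is a contradiction. □

### C. Completion of the Proof of Theorem 5

Consider an algorithm with budget $Q$ that succeeds on every instance with probability at least $0.9$. We may assume $Q\le T\sqrt k/\varepsilon$, since otherwise the third term of (9) is established. Then $Q+T\le2T/\varepsilon^2$. Choose

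$$L=\Big\lceil\sqrt{2+(2/K)\log_2(20T/\varepsilon^2)}\,\Big\rceil\le3+C\sqrt{\ln(T/\varepsilon)/k}. \tag{10}$$

Suppose first that $M\ge1$. Draw $\lambda$ and the sign vectors $s^1,\dots,s^T$ independently and uniformly. With the same internal randomness, run the algorithm on the *real* tasks $f_{\lambda,s^i}$ and on the *blind* tasks $\bar f_{s^i}$. If its behavior on a blind transcript is undefined, extend it arbitrarily within the budget. The blind run is independent of $\lambda$.

For a fixed spread piece, the events $\lambda_j\in X_j$ are independent and have probability at most $N^{-L}$. The piece is therefore forbidden with probability at most

$$2^KN^{-LK/2}=2^{-(L^2-2)K/2}\le\varepsilon^2/(20T).$$

Consider the first maximal piece at each query and each output of the blind run. There are at most $Q+T$ of these pieces, so with probability at least $0.9$ none is forbidden. On that event, the two runs receive the same answers, return the same points, and have the same function values at those points. Thus the algorithm solves all blind tasks with probability at least $0.8$.

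We next count the possible answers to a blind query. If the first maximal piece is not a sign piece, it is determined by $x$. A sign piece is determined by its node and the signs on the path to that node. Hence there are at most $A=1+KM(2N)^L$ answers. Since $KM\le\sqrt k/\varepsilon\le\varepsilon^{-2}$, we have $\ln A\le CJL^2$.

Lemmas 2 and 3, together with $M\ge1/(32\tau)$, now give

$$Q\ge\frac{cT}{JL^2}\cdot\frac{K}{\tau N}. \tag{11}$$

If instead $M=0$, then $\tau>1/16$, and (11) follows from the bound $Q\ge cTk/J$ of Section V-A.

Finally,

$$\frac{K}{L^2\tau N}=\frac{\sqrt K}{5\varepsilon\,6^LL^2\sqrt{2L+1}}\ge\frac{c\sqrt k}{\varepsilon}\,e^{-2L}.$$

Substituting (10) gives the third term of (9). □

## VI. Conclusion

For Lipschitz convex tasks that attain known targets in an unknown low-dimensional subspace, we determined the optimal number of subgradient queries per task in the range of Theorem 3, up to polylogarithmic factors and the constant in the exponent. In this model, multitasking has a better convergence rate than every single-task method. For a subspace of fixed dimension $k\ge2$, polynomially many tasks reduce the cost per task from $\varepsilon^{-2}$ to $\varepsilon^{-1+o(1)}$. Matching an algorithm that knows the subspace, up to polylogarithmic factors, requires quasi-polynomially many tasks, and that many suffice.

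Three questions remain. The population of Algorithm 2 can be exponentially large, and we do not know whether its query bound can be reached efficiently. The constants in the two exponents of (7) differ. For gradient-free algorithms, there is a gap between Theorems 4 and 5.
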